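# How Often Can Severe Sensor Attacks Make a Linear System Unsafe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system cannot always be kept in its safe set when too many of its sensors are spoofed. We ask how rarely it can be made to leave that set if violations are noticed, that is, if the controller receives one trusted bit saying whether the current state is safe. We consider controllable discrete-time systems with unconstrained inputs and polyhedral safe sets given by a control barrier function, with small noise and small initial uncertainty about a strictly safe point. Let $\mu$ be the largest product of unstable eigenvalue moduli that the attacked sensors can hide, counting only modes that affect constraints bounded on the safe set. If $\mu<2$, the infimum of the guaranteed long-run violation frequencies is the number $f\in[0,1/2)$ whose binary entropy equals $\log_2\mu$. It is approached with violations whose depth is proportional to the uncertainty. If $\mu\ge2$, the infimum is $1$. We also determine when the total number of violations can be bounded.

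## I. Introduction

Feedback controllers in vehicles and infrastructure act on measurements that an adversary may be able to forge. A standard model lets the adversary overwrite any fixed set of $s$ out of $p$ sensors. The state of a linear system can then be reconstructed if and only if the system stays observable after any $2s$ sensors are deleted [2], [3].

Tan, Ong, Tabuada and Ames [1] call an attack *severe* when this condition fails, and they study safety in that case using control barrier functions (CBFs) [5], [6]. Their offline guarantee requires that the states hidden by deleting $2s$ sensors never affect the barrier function. Their online guarantee requires a quadratic program to remain feasible, and [4] lowers the cost of forming such a program. These results give conditions under which no violation occurs. They do not say how much safety is left when the conditions fail.

We ask this quantitative question: *how often can the attacker force the state out of the safe set?* We suppose that violations do not go unnoticed. A contact switch or an operator tells the controller that some constraint is violated, without saying which one or by how much. This alarm carries information that the attacker cannot forge, but it is informative only if the controller sometimes risks a violation.

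Related trade-offs appear in control over limited channels, where the unstable eigenvalues determine the required data rate [7], [8]. The closest result is due to Pearson, Hespanha and Liberzon [9]. They charge for every channel symbol except one, and characterize stabilizability through the binary entropy of the fraction of charged symbols. The form of our answer is therefore theirs. However, their encoder sees the state, has memory, and is designed together with the controller. Here there is no encoder. The bit is membership in a given polyhedron, and it must be combined with sensors that lie. Our lower bound also cannot assume a bounded state, because the safe set may be unbounded and the controller may abandon some modes. Estimation from a binary sensor with a movable threshold is studied in [10], which finds the critical growth factor $2$ for scalar systems, with no cost on the answers.

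Our proofs borrow four ideas:

- volumes of parallel bodies at many scales, from contextual search [11];
- bases of maximal determinant [12];
- observability from sign patterns [13];
- trying finitely many hypotheses in turn [14].

Under the assumptions of Section II, our contributions are the following.

1. We prove a lower bound on the violation frequency of every controller (Theorem 1). One fake trajectory is enough for the attacker.
2. We construct a controller that approaches this bound when the noise and initial uncertainty are small (Theorem 2). This gives the exact rate, which stays below $1/2$ for $\mu<2$ and jumps to $1$ at $\mu=2$ (Corollary 1).
3. We characterize when the number of violations can be bounded (Proposition 1).

All three answers depend on deleting $s$ sensors, rather than $2s$.

**Notation:** We write $[p]=\{1,\dots,p\}$, and $\mathbb C_p^k$ for the family of $k$-element subsets of $[p]$. For an index set $\Gamma$, the matrix $C_\Gamma$ consists of the rows of $C$ indexed by $\Gamma$. The matrix $\mathcal O_\Gamma$ stacks $C_\Gamma,C_\Gamma A,\dots,C_\Gamma A^{n-1}$, with $\ker\mathcal O_\emptyset=\mathbb R^n$. Vector inequalities are entrywise. The binary entropy is
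$$\operatorname{Ent}(f)=-f\log_2f-(1-f)\log_2(1-f),$$
and $\operatorname{Ent}^{-1}$ is its inverse on $[0,1/2]$. The determinant of the map on a zero space is $1$.

## II. Problem formulation

Consider the system
$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+\nu(t)+e(t),\\
\mathcal C&=\{x\in\mathbb R^n: h(x):=Hx+q\ge0\},
\end{aligned}\tag{1}
$$
where $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $H\in\mathbb R^{l\times n}$. The signals $w$ and $\nu$ are noise, and $e$ is the attack. Setting $w=\nu=0$ gives the model of [1]. The *alarm* is $a(t)=1$ if $x(t)\notin\mathcal C$, and $a(t)=0$ otherwise.

**Assumption 1.** The attacker knows the system, the state and the controller. It chooses a fixed set of at most $s\le p$ sensors and sets the corresponding entries of $e$ freely. The other entries of $e$ are zero, and the alarm cannot be altered.

A set $\Gamma$ of sensors is *intact* if it contains no attacked sensor. At least one $\Gamma\in\mathbb C_p^{p-s}$ is intact.

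**Definition 1** (Control barrier function [1], [6]). The function $h$ is a *CBF* if there is $\gamma\in(0,1)$ such that every $x\in\mathbb R^n$ admits some $u\in\mathbb R^m$ with $h(Ax+Bu)\ge(1-\gamma)h(x)$.

**Assumption 2.** The pair $(A,B)$ is controllable, $h$ is a CBF, and a point $x_\circ$ with $h(x_\circ)>0$ is given.

Thus we keep the CBF hypothesis of [1, Theorem 1] and drop all of its observability hypotheses.

**Definition 2** (Controllers and scenarios). A *controller* chooses $u(t)$ as a function of $y(0),\dots,y(t)$ and $a(0),\dots,a(t)$. A *scenario of size $\varepsilon$* consists of an initial state with $\|x(0)-x_\circ\|\le\varepsilon$, noise with $\|w(t)\|,\|\nu(t)\|\le\varepsilon$ for all $t$, and an attack satisfying Assumption 1.

Let $N_T=\sum_{t<T}a(t)$ be the number of violations before time $T$.

**Problem 1** (Violation rate). Determine
$$
f^\star=\inf_{\varepsilon>0}\ \inf_{\text{controllers}}\ \sup_{\text{scenarios of size }\varepsilon}\ \limsup_{T\to\infty}\frac{N_T}{T}.
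$$

**Problem 2** (Boundedly many violations). Determine when, for some $\varepsilon>0$, a controller bounds $N_T$ uniformly over all $T$ and all scenarios of size $\varepsilon$.

## III. Violation rates and control design

We first identify the modes that matter and prove the lower bound. We then show how to use the alarm as a sensor, and assemble a controller.

### A. Characterization of hidden modes

Let $z(0)=x_\circ$ and $z(t+1)=Az(t)+Bu(t)$. The controller knows $z$. The offset $\xi=x-z$ does not depend on the inputs, and
$$
\xi(t+1)=A\xi(t)+w(t),\qquad y(t)-Cz(t)=C\xi(t)+\nu(t)+e(t).\tag{2}
$$

Call constraint $k$ *two-sided* if $h_k$ is bounded above on $\mathcal C$. Let $\mathcal I$ be the set of two-sided constraints, and put
$$G=H_{\mathcal I},\qquad \mathcal U=\bigcap_{t\ge0}\ker GA^t .$$
Both $A$ and $G$ induce maps on $\mathbb R^n/\mathcal U$, which we denote by the same letters. They form an observable pair there.

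Split $\mathbb R^n/\mathcal U=\mathbb X\oplus\mathbb X_{\rm st}$ into invariant subspaces whose eigenvalues have modulus at least $1$ and less than $1$, respectively. Fix a Euclidean norm on this space. Let $\pi:\mathbb R^n\to\mathbb X$ be the resulting projection, which commutes with $A$.

**Definition 3** (Hidden growth factor). For $\Gamma\in\mathbb C_p^{p-s}$, let $V_\Gamma=\pi(\ker\mathcal O_\Gamma)$, and set
$$
\mu=\max_{\Gamma\in\mathbb C_p^{p-s}}\big|\det (A|_{V_\Gamma})\big|\ \ge 1 .
$$

If $\mathcal C$ is bounded, then $\mathcal U=\{0\}$. In that case $\mu$ is the largest product of the moduli of unstable eigenvalues that become unobservable when $s$ sensors are deleted.

Both bounds use the observability Gramian of the inverse dynamics. In its norm, all expansion takes place in directions that the constraints see.

**Lemma 1.** Let $F$ be a linear map on a finite-dimensional space $V$, with all eigenvalues outside the closed unit disc, and let $(F,R)$ be observable. Then $|v|^2=\sum_{t\ge1}\|RF^{-t}v\|^2$ defines a Euclidean norm. In orthonormal coordinates for this norm,
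$$F^\top F=I+R^\top R.\tag{3}$$

*Proof.* The series converges, and observability makes it positive definite. Shifting the index gives $|Fv|^2=|v|^2+\|Rv\|^2$. ∎

### B. Lower bounds under the worst-case attack

The next lemma bounds the volume of the offsets that can be safe at many times.

**Lemma 2.** Let $V\subseteq\mathbb X$ be an invariant subspace of dimension $d\ge1$ on which all eigenvalues lie outside the closed unit disc. Put $\mu_V=|\det(A|_V)|$. For each $D>0$ there is a constant $K$ with the following property.

Let $T\ge1$. For each $J\subseteq\{0,\dots,T-1\}$, let $E_J\subseteq V$ be measurable and satisfy
$$
\|v-v'\|\le D,\qquad \|GA^t(v-v')\|\le D\qquad(v,v'\in E_J,\ t\in J).\tag{4}
$$
Then $\operatorname{vol}E_J\le KT^{d/2}\mu_V^{-|J|}$, and for $0\le j\le T$,
$$
\sum_{|J|\ge j}\operatorname{vol}E_J\le KT^{3d/2}\max_{j\le k\le T}\ \mu_V^{-k}\sum_{i\ge j}\binom ki.\tag{5}
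$$

*Proof.* Use the coordinates of Lemma 1 for $(A|_V,G|_V)$, and put $W_t=(GA^t)^\top GA^t$. By (3),
$$I+\sum_{\tau<t}W_\tau=(A^t)^\top A^t,$$
which has determinant $\mu_V^{2t}$. The ratio
$$\frac{\det(Q+W_t)}{\det Q}=\det\big(I+GA^tQ^{-1}(GA^t)^\top\big)$$
is nonincreasing in $Q\succ0$. It is therefore at least $\mu_V^2$ whenever $Q\preceq I+\sum_{\tau<t}W_\tau$. Adding the elements of a set $S$ of times in increasing order gives
$$
\det\Big(I+\sum_{t\in S}W_t\Big)\ge\mu_V^{2|S|}.\tag{6}
$$

Given $J$, consider the rows of $I$ and the rows of $GA^t$ for $t\in J$. Choose $d$ of them that form a matrix $Z$ with the largest $|\det Z|$. Call a row *covered* if it is a combination of the rows of $Z$ with coefficients in $[-1,1]$. By Cramer's rule, all the rows considered are covered.

Let $S(Z)$ be the set of all $t<T$ for which every row of $GA^t$ is covered. Then $J\subseteq S(Z)$, and
$$I+\sum_{t\in S(Z)}W_t\preceq d(d+lT)\,Z^\top Z .$$
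By (4), each coordinate of $ZE_J$ lies in an interval of bounded length. Hence (6) gives, for constants $K'$ and $K''$,
$$\operatorname{vol}E_J\le \frac{K'}{|\det Z|}\le K''T^{d/2}\mu_V^{-|S(Z)|}.$$
This proves the first claim. There are at most $(d+lT)^d$ matrices $Z$, and every $J$ assigned to $Z$ is a subset of $S(Z)$. Summing proves (5). ∎

**Theorem 1.** Under Assumptions 1 and 2, fix any controller and any $\varepsilon>0$.

1. If $1<\mu<2$, some noise-free scenario of size $\varepsilon$ has $\liminf_T N_T/T\ge\operatorname{Ent}^{-1}(\log_2\mu)$.
2. If $\mu>2$, some noise-free scenario of size $\varepsilon$ has $T-N_T=O(\log T)$.
3. If $\mu=2$, some scenario of size $\varepsilon$ has $\limsup_T N_T/T=1$.

*Proof.* Choose $\Gamma$ attaining $\mu$. Let $V\subseteq V_\Gamma$ be the spectral subspace of the eigenvalues outside the closed unit disc, so that $\mu_V=\mu$.

The image of $\ker\mathcal O_\Gamma$ in $\mathbb R^n/\mathcal U$ is invariant, so it contains $V$. Choose a subspace $\widetilde V\subseteq\ker\mathcal O_\Gamma$ that maps isomorphically onto $V$. We use scenarios in which $\xi(0)$ and all $w(t)$ lie in $\widetilde V$, with $\nu=0$ and $e=-C\xi$.

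Since $\xi(t)\in\ker\mathcal O_\Gamma$, this attack is supported on the $s$ sensors outside $\Gamma$. It makes $y=Cz$, so all sensors report the single fake trajectory $z$. Consequently, $z(t)$ is determined by $a(0),\dots,a(t-1)$.

Identify an alarm word of length $T$ with its set $J$ of safe times. If two scenarios produce the same word, the definition of $G$ gives
$$
\|G(\xi(t)-\xi'(t))\|\le D_0\qquad(t\in J),\tag{7}
$$
where $D_0$ depends only on $h$. All the sets below are semialgebraic, because $z$ is fixed once the word is fixed.

*Cases 1 and 2.* Take $w=0$, and let $\xi(0)$ range over the ball of radius $\varepsilon$ in $\widetilde V$, identified with a subset of $V$. The sets $E_J$ of offsets producing the word $J$ satisfy (4).

In case 1, let $f<\operatorname{Ent}^{-1}(\log_2\mu)$ and $j=\lceil(1-f)T\rceil$. For $j\le k\le T$ we have $k-j\le fk$, so $\sum_{i\ge j}\binom ki\le2^{k\operatorname{Ent}(f)}$. By (5), the offsets with $N_T\le fT$ have volume at most
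$$KT^{3d/2}\big(2^{\operatorname{Ent}(f)}/\mu\big)^{(1-f)T}.$$
This is summable in $T$.

In case 2, the right side of (5) is at most $KT^{3d/2}(2/\mu)^j$. This is summable for $j=\lceil K'\ln T\rceil$ when $K'$ is large.

In both cases the Borel–Cantelli lemma proves the claim for almost every offset.

*Case 3.* Let $\mathbb B_\varepsilon\subseteq V$ be the image of the $\varepsilon$-ball of $\widetilde V$. For a word $\alpha$ of length $t$, let $X^\alpha\subseteq V$ be the set of classes of $\xi(t)$ in the scenarios producing $\alpha$. For $b\in\{0,1\}$, let $Y^{\alpha b}$ be the set of classes of $\xi(t)$ in the scenarios producing $\alpha b$. Then
$$X^\alpha=Y^{\alpha0}\cup Y^{\alpha1},\qquad X^{\alpha b}=AY^{\alpha b}+\mathbb B_\varepsilon .$$

Some row of $G$ is nonzero on $V$. By (7), the set $AY^{\alpha0}$ therefore lies in a slab of fixed direction and width. Fix a segment in $\mathbb B_\varepsilon$ transversal to this slab. Lines parallel to the segment meet the slab in bounded length. Adding the segment increases the measure of each nonempty fibre by at least the length of the segment. Thus, for a fixed $c>0$,
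$$
\operatorname{vol}X^{\alpha0}\ge2(1+c)\operatorname{vol}Y^{\alpha0},\qquad
\operatorname{vol}X^{\alpha1}\ge2\operatorname{vol}Y^{\alpha1}.
$$
For words of length $T$, put $E_J=A^{-T}X^J$. Induction on $T$ gives
$$
\sum_J(1+c)^{-|J|}\operatorname{vol}E_J\ge\operatorname{vol}\mathbb B_\varepsilon.\tag{8}
$$

In $V$ we have
$$\xi(t)-A^{t-T}\xi(T)=-\sum_{i=t}^{T-1}A^{t-1-i}w(i),$$
and this is bounded uniformly in $t\le T$. Together with (7), it shows that the sets $E_J$ satisfy (4) with $D$ independent of $T$.

By (5), the words with $|J|\ge K'\ln T$ contribute at most $KT^{3d/2}(1+c)^{-K'\ln T}$ to (8). This tends to zero when $K'$ is large. So, for each large $T$, some scenario has fewer than $K'\ln T$ safe times before $T$.

The same argument can be restarted after any finite part of such a scenario, because the next disturbance supplies a translate of $\mathbb B_\varepsilon$. Concatenating segments of rapidly increasing length gives $\limsup_T N_T/T=1$. ∎

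**Remark 1.** The alarm is indispensable when $\mu>1$. Without it, $z$ does not depend on the offset in the noise-free scenarios above. The word is then determined by the position of the offset relative to $lT$ hyperplanes, so only $O(T^d)$ words occur. The first bound of Lemma 2 and the Borel–Cantelli lemma give $T-N_T=O(\log T)$ for almost every offset.

**Remark 2.** Some bound on the initial uncertainty is also necessary. Suppose $\mathcal C$ is bounded and $\mu>1$. The offsets that are first safe at time $t$ have volume $O(\mu^{-t})$. A sufficiently large initial ball therefore contains offsets that are never safe.

### C. Using the alarm as a sensor

Put $\zeta=\pi\xi$. If $\mathbb X=\{0\}$, the idle steps defined below avoid all violations for small $\varepsilon$. We therefore assume $\mathbb X\neq\{0\}$ when discussing queries.

**Lemma 3.** Under Assumption 2, there are constants $\delta_0,K_0>0$ and linear functionals $c_1,\dots,c_r$ on $\mathbb X$, jointly observable under $A$, with the following property.

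At each time $t\ge1$, let $\hat\zeta\in\mathbb X$ be a reference computed from the data up to time $t-1$. The controller can choose $u(t-1)$ to perform either an *idle step* or a *query* $(j,\theta)$. Suppose that $\varepsilon$, $\|\zeta(t)-\hat\zeta\|$ and, for a query, $|\theta|$ are all at most some $\delta\le\delta_0$. Then:

- an idle step gives $a(t)=0$;
- a query gives $a(t)=1$ exactly when $c_j(\zeta(t)-\hat\zeta)+\chi>\theta$, where $\chi$ is an unknown number with $|\chi|\le K_0\varepsilon$;
- in both cases, $h(x(t))\ge-K_0\delta\mathbf 1$.

*Proof.* Let $\lambda\ge0$ satisfy $\lambda^\top HB=0$. The CBF condition gives
$$\lambda^\top H(A-(1-\gamma)I)x+\gamma\lambda^\top q\ge0\quad\text{for all }x .$$
Hence $\lambda^\top HA=(1-\gamma)\lambda^\top H$, and the Hautus test gives $\lambda^\top H=0$.

By linear programming duality, $k\in\mathcal I$ if and only if some $\lambda\ge0$ has $\lambda_k>0$ and $\lambda^\top H=0$. Summing such vectors gives $\lambda^\circ\ge0$ with support $\mathcal I$ and $\lambda^{\circ\top}H=0$. This has three consequences.

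First, $\operatorname{Im}GB=\operatorname{Im}G$. Indeed, a left null vector of $GB$ becomes nonnegative after a large multiple of $\lambda^\circ_{\mathcal I}$ is added, so it is a left null vector of $G$.

Second, for each $k\notin\mathcal I$, Farkas' lemma gives $u_k$ with $HBu_k\ge0$ and $H_kBu_k>0$. The identity $\lambda^{\circ\top}HBu_k=0$ forces $GBu_k=0$. Let $u_+$ be the sum of these vectors.

Third, the polyhedron $P=\{g\in\operatorname{Im}G:g+q_{\mathcal I}\ge0\}$ is bounded. It contains $Gx_\circ$ in its relative interior.

The controller can thus assign $Gz(t)$ any value in $\operatorname{Im}G$. It also knows the bound $\|\xi(t)\|\le\varepsilon\sum_{i\le t}\|A\|^i$. By adding a large multiple of $u_+$, it satisfies all constraints outside $\mathcal I$ without changing $Gz(t)$. Then $a(t)=1$ exactly when $Gx(t)\notin P$. Moreover,
$$Gx(t)=Gz(t)+G\zeta(t)+O(\varepsilon)$$
uniformly in $t$, because the component of $\xi$ in $\mathbb X_{\rm st}$ is $O(\varepsilon)$.

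For each facet $j$ of $P$, choose a constraint $k_j$ defining it and a point $g_j$ in its relative interior. Put $c_j=-H_{k_j}$. Since $P$ is bounded, these functionals have common kernel $\ker G$, which gives observability. Choose $\bar g_j\in\operatorname{Im}G$ whose entry $k_j$ is $1$. Set
$$
Gz(t)=\begin{cases}Gx_\circ-G\hat\zeta&\text{for an idle step},\\ g_j+\theta\bar g_j-G\hat\zeta&\text{for the query }(j,\theta).\end{cases}
$$
Then $Gx(t)$ is within $O(\delta)$ of $Gx_\circ$ or of $g_j$, respectively. Near $g_j$, the polytope $P$ coincides with the half-space $h_{k_j}\ge0$. Finally,
$$h_{k_j}(x(t))=\theta-c_j(\zeta(t)-\hat\zeta)+O(\varepsilon).$$
All three claims follow when $\delta_0$ is small. ∎

We next locate a hidden offset with few alarms. A *search tree* of depth $T$ assigns a query to each binary word of length less than $T$, and a point $\hat v$ to each word of length $T$. A word $a_0\cdots a_{T-1}$ is *$\eta$-consistent* with $v$ if, for each $t$, the query $(j,\theta)$ assigned to $a_0\cdots a_{t-1}$ satisfies
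$$
c_jA^tv\ge\theta-\eta\ \text{ when }a_t=1,\qquad c_jA^tv\le\theta+\eta\ \text{ when }a_t=0 .
$$

**Lemma 4.** Let $V\subseteq\mathbb X$ be invariant, and let $f\in(0,1)$ satisfy $\operatorname{Ent}(f)>\log_2|\det(A|_V)|$. There is a constant $b_0$ such that, for every $\delta>0$ and all sufficiently large $T$, there are a search tree of depth $T$ and a number $\eta>0$ with the following property. If a word is $\eta$-consistent with some $v\in V$ with $\|v\|\le1$, then
$$\sum_{t<T}a_t\le fT+b_0,\qquad\|A^Tv-\hat v\|\le\delta .$$

*Proof.* If $V=\{0\}$, take every threshold equal to $1$, $\hat v=0$ and $\eta=1/2$. Otherwise let $d=\dim V$. Choose $\rho>1$ such that $F=\rho A|_V$ satisfies
$$\Delta:=\operatorname{Ent}(f)\ln2-\ln|\det F|>0 .$$
Let $R$ have rows $c_j|_V$, and use the norm of Lemma 1, with unit ball $\mathbb B$. By (3), $F$ is an orthogonal matrix times $D=(I+R^\top R)^{1/2}$. We have $D\succeq I$, $\det D=|\det F|$ and $|(D-I)v|\le\|Rv\|$.

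*Step 1: a potential.* For a nonempty compact convex set $\mathcal K\subseteq V$ and $\beta\in(0,1)$, define
$$
\phi_\tau(\mathcal K)=\ln\frac{\operatorname{vol}(\mathcal K+\tau\mathbb B)}{\operatorname{vol}(\tau\mathbb B)},\qquad
\Phi(\mathcal K)=\int_0^\infty\phi_\tau(\mathcal K)\,\beta\tau^{\beta-1}\,d\tau .
$$
We have $0\le\phi_\tau(\mathcal K)\le d\ln(1+\operatorname{diam}\mathcal K/\tau)$. Hence $\Phi$ is finite, and it is Hausdorff continuous by dominated convergence. It is also monotone under inclusion and invariant under isometries.

For $\tau<\operatorname{diam}\mathcal K/2$, the set $\mathcal K+\tau\mathbb B$ contains two disjoint balls of radius $\tau$. Therefore
$$
\Phi(\mathcal K)\ge(\operatorname{diam}\mathcal K/2)^\beta\ln2.\tag{9}
$$

*Step 2: an inequality valid for every cut.* Let $\omega$ be the largest length of the intervals $c_j(\mathcal K)$, and let $j$ attain it. Suppose that $\omega>0$. For $\theta\in c_j(\mathcal K)$, put
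$$\mathcal K^+=\mathcal K\cap\{c_j\ge\theta\},\qquad \mathcal K^-=\mathcal K\cap\{c_j\le\theta\}.$$
We claim that, for a sufficiently small $\beta$ independent of $\mathcal K$ and $\theta$,
$$
f\,\Phi(F\mathcal K^+)+(1-f)\,\Phi(F\mathcal K^-)\le\Phi(\mathcal K).\tag{10}
$$
Let $\psi_\tau=f\phi_\tau(F\mathcal K^+)+(1-f)\phi_\tau(F\mathcal K^-)-\phi_\tau(\mathcal K)$. We bound $\psi_\tau$ in two ways.

For the first bound, let $\mathcal L=\mathcal K+\tau\mathbb B$. The sets $\mathcal K^\pm+\tau\mathbb B$ lie in $\mathcal L$, and they overlap only where $|c_j-\theta|\le\tau|c_j|$. The body $\mathcal L$ contains the two cones over its largest section parallel to $\ker c_j$, with apexes at the extremes of $c_j$. Comparing volumes shows that the overlap is at most $(2d|c_j|\tau/\omega)\operatorname{vol}\mathcal L$.

Concavity of the logarithm gives, for $m_\pm>0$,
$$f\ln m_++(1-f)\ln m_-\le\ln(m_++m_-)-\operatorname{Ent}(f)\ln2 .$$
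Also, $D\mathcal K^\pm+\tau\mathbb B\subseteq D(\mathcal K^\pm+\tau\mathbb B)$, so applying $F$ increases $\phi_\tau$ by at most $\ln|\det F|$. Combining these facts gives
$$\psi_\tau\le-\Delta+2d|c_j|\,\tau/\omega .$$

For the second bound, translate $\mathcal K$ so that it contains $0$. Then $|(D-I)v|\le\sqrt r\,\omega$ on $\mathcal K$. Hence
$$D\mathcal K+\tau\mathbb B\subseteq\mathcal K+(\tau+\sqrt r\,\omega)\mathbb B\subseteq(1+\sqrt r\,\omega/\tau)(\mathcal K+\tau\mathbb B).$$
By monotonicity, $\psi_\tau\le d\sqrt r\,\omega/\tau$.

Use the first bound for $\tau\le\omega$ and the second for $\tau>\omega$. With $c=\max\{2d\max_j|c_j|,\ d\sqrt r\}$,
$$
\int_0^\infty\psi_\tau\,\beta\tau^{\beta-1}d\tau\le\omega^\beta\Big(-\Delta+\frac{c\beta}{1+\beta}+\frac{c\beta}{1-\beta}\Big).
$$
This is negative for small $\beta$, which proves (10).

*Step 3: choosing the cut.* We choose a query such that each possible answer $a$, with resulting set $\mathcal K'$, satisfies
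$$
a+\Phi(\mathcal K')\le f+\Phi(\mathcal K).\tag{11}
$$
Here $\mathcal K'$ is the image under $F$ of the part of $\mathcal K$ consistent with the answer.

If $\omega=0$, use a threshold above $c_j(\mathcal K)$. The answer is $0$, and $F\mathcal K$ is isometric to $\mathcal K$, so (11) holds.

Otherwise, consider the functions $1+\Phi(F\mathcal K^+)$ and $\Phi(F\mathcal K^-)$ of $\theta\in c_j(\mathcal K)$. They are continuous, because $\mathcal K$ is compact and convex. By (10), their average with weights $f$ and $1-f$ is at most $f+\Phi(\mathcal K)$. At the left endpoint, where $\mathcal K^+=\mathcal K$, the first function is the larger.

- If the two functions agree at some $\theta$, use that threshold. Both answers then satisfy (11).
- If they never agree, the second is the smaller at the right endpoint, where $\mathcal K^-=\mathcal K$. Hence $\Phi(F\mathcal K)\le f+\Phi(\mathcal K)$. Use a threshold above $c_j(\mathcal K)$, so that the answer is $0$.

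*Step 4: the tree.* Start from $\mathcal K_0=\{v\in V:\|v\|\le1\}$ and repeat Step 3, dividing the threshold at time $t$ by $\rho^t$. Nodes with an empty set receive arbitrary labels. Then $\mathcal K_t$ is the set of points $F^tv$ with $v\in\mathcal K_0$ that are $0$-consistent with the answers so far.

At each leaf with a nonempty set, (11) gives
$$\sum_{t<T}a_t+\Phi(\mathcal K_T)\le fT+\Phi(\mathcal K_0).$$
Put $b_0=\Phi(\mathcal K_0)$. By (9), $\operatorname{diam}\mathcal K_T=O(T^{1/\beta})$. For large $T$, the set $\rho^{-T}\mathcal K_T$ therefore has diameter at most $\delta/2$ in the original norm. Choose $\hat v$ in this set.

Finally, for each word, the compact set of $\eta$-consistent points of $\mathcal K_0$ decreases to the set of $0$-consistent points as $\eta\downarrow0$. For small $\eta$ it is empty if the limit is empty, and otherwise it lies in any prescribed neighbourhood of the limit. There are finitely many words, so one $\eta>0$ serves for all of them. ∎

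The search is reliable only if the sensors used to set it up are intact. The following test checks its result using the alarm alone.

**Lemma 5.** There are a length $T_1$, indices $j_t$, signs $\varsigma_t\in\{-1,1\}$ and a constant $L$ such that
$$
\|v\|\le L\max_{0\le t<T_1}\varsigma_t\,c_{j_t}A^tv\qquad\text{for all }v\in\mathbb X.\tag{12}
$$

*Proof.* Let $d=\dim\mathbb X$. The characteristic polynomial of $A|_{\mathbb X}$ has a nonzero constant term. Multiply it by $(X+\alpha)^d$. Each coefficient of the product is a nonzero polynomial in $\alpha$, so we can choose $\alpha$ such that the product $\sum_{i=0}^{2d}p_iX^i$ has no zero coefficient.

For each $j$, use a block of $2d+1$ consecutive times $t_j+i$, with index $j$ and signs $\operatorname{sgn}p_i$. Suppose that the maximum in (12) is nonpositive. Then the identity $\sum_ip_i\,c_jA^{t_j+i}v=0$ has only nonpositive terms, so every term vanishes. Since $A|_{\mathbb X}$ is invertible, the Cayley–Hamilton theorem gives $c_jA^tv=0$ for all $t\ge0$. Observability then gives $v=0$.

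The maximum is therefore positive on the unit sphere, and compactness gives $L$. ∎

### D. Online control design

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $\mu<2$, and that $f>\operatorname{Ent}^{-1}(\log_2\mu)$. There are constants $\varepsilon_0,b,K>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some controller guarantees
$$
N_T\le fT+b\quad\text{for all }T,\qquad h(x(t))\ge-K\varepsilon\mathbf 1\quad\text{for all }t,
$$
in every scenario of size $\varepsilon$.

*Proof.* We first fix the constants. Enlarge $L$ so that it also bounds $\|(A|_{\mathbb X})^{T_1}\|$ and all $\|c_jA^t\|$ with $t<T_1$. Put
$$\kappa=\frac1{4L^2},\qquad \alpha=\|A|_{\mathbb X}\|^n+1 .$$
Choose $f'$ with $\operatorname{Ent}^{-1}(\log_2\mu)<f'<\min\{f,1/2\}$.

Apply Lemma 4 to every $V_\Gamma$, with frequency $f'$ and accuracy $\kappa/(2\alpha L)$. Use common values of $b_0$, $\eta$ and the depth $T_0$, with $T_0$ so large that
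$$
f'T_0+b_0+T_1\le fT_0.\tag{13}
$$

The controller works in rounds of length $n+T_0+T_1$, beginning at time $1$. It holds a hypothesis $\Gamma\in\mathbb C_p^{p-s}$, a scale $\sigma$ and a reference $\hat\zeta$. The reference is multiplied by $A$ at each step and is corrected twice in each round. We maintain
$$
\|\zeta-\hat\zeta\|\le\sigma\quad\text{at the start of each round},\tag{14}
$$
whether or not $\Gamma$ is intact.

Initially $\hat\zeta=0$ and $\sigma=K_2\varepsilon$, and $\sigma$ never decreases. The constants in the $O(\varepsilon)$ terms below do not depend on the round or on $\sigma$. We choose $K_2\ge1$ so large that (14) holds initially and these terms are as small relative to $\sigma$ as required. Each round has three phases.

*Sensing.* The controller idles for $n$ steps, after which the error is at most $\alpha\sigma$. Let $Y_\Gamma$ stack the values of $y_\Gamma-C_\Gamma z$ from these steps, and put $\tilde\zeta=A^n\pi\mathcal O_\Gamma^\dagger Y_\Gamma$. If $\Gamma$ is intact, (2) shows that $\zeta-\tilde\zeta$ is within $O(\varepsilon)$ of $V_\Gamma$.

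The controller projects $\tilde\zeta-\hat\zeta$ orthogonally onto $V_\Gamma^\perp$. It adds the result to $\hat\zeta$, provided that its norm is at most $2\alpha\sigma$. If $\Gamma$ is intact, this correction is made, and afterwards
$$\zeta-\hat\zeta=\alpha\sigma v+O(\varepsilon)\quad\text{for some }v\in V_\Gamma,\ \|v\|\le1 .$$

*Searching.* The controller follows the tree for $V_\Gamma$, with thresholds multiplied by $\alpha\sigma$. It then adds $\alpha\sigma\hat v$ to $\hat\zeta$. If $\Gamma$ is intact, Lemma 3 shows that the alarms are $\eta$-consistent with $v$. There are then at most $f'T_0+b_0$ of them, and the resulting error is at most $\kappa\sigma/(2L)+O(\varepsilon)$.

*Testing.* The controller performs the queries $(j_t,\varsigma_t\kappa\sigma)$ for $t<T_1$. The test *passes* if the alarm sounds exactly at the steps with $\varsigma_t=-1$.

Let $v'$ be the error at the start of the test. If $\Gamma$ is intact, then $|c_{j_t}A^tv'|\le\kappa\sigma/2+O(\varepsilon)$, so the test passes.

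Conversely, suppose the test passes, with $\Gamma$ intact or not. Then $\varsigma_tc_{j_t}A^tv'\le2\kappa\sigma$ for all $t<T_1$. By (12), $\|v'\|\le2L\kappa\sigma$. The error at the end of the round is then at most $2L^2\kappa\sigma+O(\varepsilon)\le\sigma$.

Whatever the data, both corrections are bounded by a constant times $\sigma$. Hence all errors and thresholds in the round, including the final error, are at most $K_1\sigma$ for a constant $K_1\ge1$.

The round is *accepted* if the test passes and the search raised at most $f'T_0+b_0$ alarms. The controller then keeps $\Gamma$ and $\sigma$. Otherwise it discards $\Gamma$, takes the next hypothesis, and replaces $\sigma$ by $K_1\sigma$. In both cases (14) is preserved.

An intact hypothesis is never discarded. With $M=\binom ps$, at most $M-1$ rounds are therefore rejected. All errors and thresholds are at most $K_1^MK_2\varepsilon$. Choose $\varepsilon_0$ so that this is at most $\delta_0$ and so that $x(0)\in\mathcal C$. Then Lemma 3 applies at every step, and it gives the bound on $h$.

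By (13), each accepted round contains at most $fT_0$ violations. The rejected rounds and the last incomplete round contribute at most $b=M(n+T_0+T_1)$. ∎

Theorems 1 and 2 together solve Problem 1.

**Corollary 1.** Under Assumptions 1 and 2,
$$
f^\star=\begin{cases}\operatorname{Ent}^{-1}(\log_2\mu),&\mu<2,\\[2pt] 1,&\mu\ge2.\end{cases}
$$

The next result solves Problem 2.

**Proposition 1.** Under Assumptions 1 and 2, the number of violations can be bounded uniformly for some $\varepsilon>0$ if and only if $V_\Gamma=\{0\}$ for all $\Gamma\in\mathbb C_p^{p-s}$. In that case $\binom ps-1$ violations suffice, with no bound claimed on their depth.

*Proof.* Suppose that every $V_\Gamma$ is zero. If $\Gamma$ is intact, the estimate $\tilde\zeta$ from the preceding proof, computed from the last $n$ measurements, has error $O(\varepsilon)$. The controller always idles. It uses the reference $0$ for the first $n$ steps and $\tilde\zeta$ afterwards, and it discards $\Gamma$ whenever the alarm sounds. For small $\varepsilon$, an intact hypothesis causes no alarm. This gives the stated bound.

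Conversely, suppose that a controller bounds the number of violations, and fix $\Gamma$. Consider the scenarios with $\xi(0)=0$, $w(t)\in\ker\mathcal O_\Gamma$, $\nu=0$ and $e=-C\xi$. Choose one with the most violations, and a time $t_0$ after its last violation.

No admissible change of $w(t)$ for $t\ge t_0$ can create another violation. Such a change therefore leaves the inputs unchanged. By (7), the response of $G\xi$ to every small disturbance in $\ker\mathcal O_\Gamma$ is bounded. By observability, so is the response of $\zeta$.

If $V_\Gamma\ne\{0\}$, then $A|_{V_\Gamma}$ has an eigenvalue of modulus at least $1$, and some small disturbance makes this response unbounded. Hence $V_\Gamma=\{0\}$. ∎

The condition of Proposition 1 holds, in particular, for $s$-sparse observable systems, that is, when every $\ker\mathcal O_\Gamma$ with $|\Gamma|=p-s$ is zero.

**Remark 3.** Theorem 2 is an existence result. We do not claim that the search trees can be computed efficiently, and our value of $\varepsilon_0$ is exponentially small in $\binom ps$. If $\mathcal C$ is unbounded, the inputs and the unconstrained state components may grow without bound. The CBF hypothesis is also a real restriction: by the proof of Lemma 3, it makes the two-sided constraints directly actuated.

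## IV. Planar examples

*An unstable plant.* Let $A=\operatorname{diag}(1.4,\,1.5)$, $B=I$ and $x_\circ=0$. Two sensors measure $x_1$ and three measure $x_2$. Let $\mathcal C$ be the square $|x_1|,|x_2|\le4$. The input $u=((1-\gamma)I-A)x$ shows that $h$ is a CBF.

The kernel condition of [1, Theorem 1] already fails for $s=1$, since deleting two sensors hides $x_1$. Corollary 1 and Proposition 1 give the following values.

| $s$ | $\mu$ | $f^\star$ |
|---|---|---|
| 1 | 1 | 0, with at most 4 violations |
| 2 | 1.4 | ≈ 0.105 |
| 3 or 4 | 1.5 | ≈ 0.140 |
| 5 | 2.1 | 1 |

The same values hold for the unbounded strip $|x_1+x_2|\le4$, because both modes affect $x_1+x_2$. For the strip $|x_1|\le4$, the second mode lies in $\mathcal U$. The rate is then about $0.105$ for every $s\ge2$.

*The vehicle of [1].* Take the sampled planar vehicle of [1, Section IV], which has two sensors for each position and each velocity. Constrain its position to a square centred at the origin. The sampled system is controllable and the input acts on both positions within one step, so Assumption 2 holds.

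No eigenvalue lies outside the closed unit disc, so $f^\star=0$ for every $s$. For $s=1$, at most seven violations suffice under small noise. For $s\ge2$, the attacker can hide a position mode with eigenvalue $1$. No controller then bounds the number of violations.

## V. Conclusions

We determined the optimal violation frequency under sensor attacks for controllable linear systems with a polyhedral CBF, unconstrained inputs, a trusted violation alarm and small uncertainty. It depends only on the volume growth $\mu$ that $s$ sensors can hide in modes affecting the two-sided constraints. Its binary entropy is $\log_2\mu$ when $\mu<2$, and it equals $1$ when $\mu\ge2$. In the noise-free lower bounds, the attacker only needs to replay one fake trajectory.

The corresponding rates remain open for bounded inputs, for constraints of higher relative degree, and for alarms that identify the violated constraint.
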